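# MEDIAN POLISH AND LEAST ABSOLUTE VALUE FOR GENERIC AND RANDOM TABLES

Claude

*Autonomous unpublished manuscript*

We study Tukey's median polish of an $m\times n$ table, with the usual mid-medians. Its endproduct is shown to be a best $L_1$-approximation for almost all data if and only if $m$ and $n$ are both even or one of them equals 2 or 4. For $m\ge n\ge3$ and almost all data, its norm is at most $(n+2)/(n-2)$ times the minimum. Suppose next that the table is additive apart from i.i.d. errors, whose density has finite Fisher information and is positive at the median. Let $m\ge n$, $m\to\infty$ and $\gamma>0$. For bounded effects, $O_P(\log m)$ sweeps bring every cell within $O_P(m^{\gamma-1})$ of a best $L_1$-approximation if $n$ is even, and within $O_P(m^{\gamma-1}+1/n)$ if $n$ is odd. The endproduct obeys the same bounds for arbitrary effects. If $n$ is even or $m=o(n^2)$, the estimated difference of two column effects is asymptotically normal and equivalent to the $L_1$-estimate. If $n$ is odd and $m/n^2\to\infty$, there are effects for which the polish, begun with the rows, is not even $\sqrt m$-consistent.

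*Key words and phrases:* median polish, least absolute value, two-way layout, safe pairs, sign pattern, random spanning tree, asymptotic normality.

**1. Introduction.** Median polish, as described by Tukey (1977), fits row and column effects to an $m\times n$ table by alternately subtracting medians from the rows and from the columns. No step increases the sum of the absolute residuals, and the method is commonly used in place of an exact $L_1$-fit. We ask how good a substitute it is.

Kemperman (1984) settled the question of exact optimality for the least favourable data. He called $(m,n)$ *safe* if every table whose rows and columns have mid-median zero is $L_1$-optimal. Up to transposition, the only safe pairs are $(2,n)$, $(3,4)$, $(4,4)$, $(4,5)$ and $(4,6)$. Siegel (1983) and Fink (1988) proposed modified procedures. For a continuous analogue of the polish, under a non-degeneracy hypothesis, see Light and Holland (1984).

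For typical data the answer is quite different, and it is governed by parity. Outside finitely many hyperplanes, the loss of optimality can be charged to the rows and columns of odd length (Theorem 1). Thus, for almost all data, the unmodified polish solves the $L_1$-problem exactly when $m$ and $n$ are even, and within a factor $1+O(1/\min(m,n))$ in general. It is exact for almost all data precisely when at most four rows and columns have odd length (Theorem 2).

Sections 5 to 8 develop a sampling theory for the polish, for i.i.d. errors with a regular density. Theorem 3 shows that, for bounded effects, logarithmically many sweeps lead to a table which is uniformly close to an optimal one. For an $n\times n$ table, the sum of all $n^2$ absolute residuals of the endproduct exceeds the minimum by only $O_P(n^\gamma)$, for every $\gamma>0$. Theorem 4 gives the limit distribution of the estimated difference of two column effects as $m\to\infty$. It needs no relation between $m$ and $n$ if $n$ is even, and it needs $m=o(n^2)$ if $n$ is odd. Theorem 5 shows that $n^2$ is the true threshold.

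Parity effects have been noticed in microarray analysis, where median polish is a standard tool. MacDonald (n.d.) observed that the zeros created in rows of odd length can prevent the columns from moving; see also Giorgi, Bolger, Lohse and Usadel (2010). On the theoretical side, Chiang, Galvao, Wei and Wu (2026) treat exact quantile regression with two-way effects when $m$ and $n$ grow at the same rate. Such results concern a minimizer, which the polish in general does not find. We know of no earlier limit distribution for the polish itself.

**2. Stating the Problem.** Let $m,n\ge2$, and put $\|\mathbf Z\|=\sum|z_{ij}|$ for an $m\times n$ table $\mathbf Z$. An *adjustment* of $\mathbf Z$ is a table $(z_{ij}-a_i+b_j)$, and $\mathbf Z$ is *optimal* if no adjustment has a smaller norm. A *line* is a row or a column. Put $\chi(n)=1$ for odd $n$ and $\chi(n)=0$ for even $n$. Then
$$\nu=m\chi(n)+n\chi(m)$$
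is the number of lines of odd length. Further, $h=\lfloor n/2\rfloor$, $\operatorname{osc}x=\max_jx_j-\min_jx_j$, and $1_L$ is the indicator vector of a set $L$.

The medians of a list form an interval. Its ends are the low and high medians, and its midpoint is the mid-median, written Med. Following Kemperman, $\mathbf Z$ is an *EMMP* if each line has mid-median 0.

A *sign array* of $\mathbf Z$ is a table $w$ with $|w_{ij}|\le1$ and $w_{ij}=\operatorname{sgn}z_{ij}$ whenever $z_{ij}\ne0$. By Kemperman (1984, Theorem 4), the residuals in an $L_1$-regression are optimal if and only if they have a sign array orthogonal to all the regressors. In particular, $\mathbf Z$ is optimal if and only if it has a sign array whose line sums all vanish.

We regard the lines as the vertices of a complete bipartite graph, and the cells as its edges. A table is *generic* if the alternating sum of its entries around each cycle is non-zero. This excludes finitely many hyperplanes and is unaffected by adjustments. The zero cells of a generic table form a forest.

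Write the data as
$$z^{(o)}_{ij}=\alpha_i+\beta_j+e_{ij},\tag{2.1}$$
and let $e_i$ be the $i$-th row of $(e_{ij})$. Until Section 5 one may take $\alpha=0$ and $\beta=0$. Each adjustment of the data has the form $(e_{ij}-u_i+v_j)$, with fitted column effects $\hat\beta_j=\beta_j-v_j$. For $v\in R^n$ put
$$\mathbf Z(v)=\big(e_{ij}+v_j-\operatorname{Med}(e_i+v)\big),\qquad \Psi(v)_j=\operatorname{Med}_i\{\operatorname{Med}(e_i+v)-e_{ij}\}.$$
Corresponding entries of $\mathbf Z(v)$ and $\mathbf Z(v')$ differ by at most $\operatorname{osc}(v-v')$.

A *sweep* is a mid-median polish of the rows followed by one of the columns. The polish is thus described by $v^{(0)}=\beta$ and $v^{(t+1)}=\Psi(v^{(t)})$. The adjustments which are EMMP's are the tables $\mathbf Z(v)$ with $\Psi(v)=v$.

Let $\Psi^-$ and $\Psi^+$ be defined as $\Psi$, but with the low and the high median over $i$. All three maps are order preserving and commute with the addition of constants. Hence they do not increase distances in the maximum norm.

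Call $\hat v$ optimal if $\mathbf Z(\hat v)$ is optimal. The column part of every $L_1$-fit has this property. Since 0 is a median of each column of an optimal table,
$$\Psi^-(\hat v)\le\hat v\le\Psi^+(\hat v).\tag{2.2}$$

The following auxiliary fact allows us to speak of *the* endproduct. Kemperman noted it for the case where $m$ or $n$ is odd. The weights $3^{-k}$ in the proof are borrowed from Amir, Nazarov and Peres (2025, Section 1.6), who use them for a midrange iteration.

LEMMA 1. *The polish converges to an EMMP.*

*Proof.* Let $s_1\le\dots\le s_{mn}$ be the ordered absolute residuals, and put $V=\sum3^{-k}s_k\le\|\mathbf Z\|$. Carry out the polish one line at a time, shifting that line at unit speed.

While 0 is not a median of the line, $\|\mathbf Z\|$ decreases at rate at least 1, and $V$ changes at rate at most $1/2$. During the rest of the motion $\|\mathbf Z\|$ is constant and the smallest absolute value in the line increases. The first $s_k$ which moves is then increasing, so $V$ increases at rate at least $3^{-k}-\sum_{l>k}3^{-l}\ge3^{-mn}/2$.

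Thus the nonnegative quantity $\|\mathbf Z\|-V$ always decreases at rate at least $3^{-mn}/2$. The shifts are therefore absolutely summable. The limit is an EMMP because Med is continuous. □

**3. Generic Tables.** Kemperman (1984, Theorem 5) tests optimality by shifting a set $A$ of rows against a set $B$ of columns. A generic EMMP very nearly passes each of these tests.

THEOREM 1. *Let $\mathbf Z$ be a generic EMMP and let $\mathbf Z'=(z_{ij}-a_i+b_j)$. Let $\nu(x)$ be the number of lines of odd length whose parameter, $a_i$ or $b_j$, exceeds $x$. Then*
$$\|\mathbf Z\|-\|\mathbf Z'\|\le\int_{-\infty}^{\infty}\big[\min(\nu(x),\nu-\nu(x))-2\big]_+\,dx.\tag{3.1}$$

*Proof.* Let $D(A,B)$ be the right derivative at $\lambda=0$ of the norm of $(z_{ij}-\lambda1_A(i)+\lambda1_B(j))$. Put
$$p_i=n-2\#\{j:z_{ij}>0\},\qquad q_j=m-2\#\{i:z_{ij}<0\}.$$
Comparing the contributions of each cell, one finds
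$$D(A,B)=\sum_{i\in A}p_i+\sum_{j\in B}q_j-2\#\{(i,j)\in A\times B:z_{ij}=0\}.$$
All $p_i$ and $q_j$ are nonnegative, and they are at least 1 for lines of odd length. If a line of even length has mid-median 0 and contains a zero, then both of its central entries vanish. For such a line $p_i$ or $q_j$ is at least 2.

The zeros in $A\times B$ form a forest. A component with $k\ge2$ lines, $l$ of them of odd length, contributes at least $2k-l-2(k-1)=2-l$. Hence $D(A,B)\ge-[\nu'-2]_+$, where $\nu'$ counts the lines of odd length in $A$ and $B$.

The quantity $D(A,B)$ for $\mathbf Z$ equals $D(A^c,B^c)$ for $-\mathbf Z$. The same bound therefore holds with $\nu-\nu'$ in place of $\nu'$.

Finally, let $A_x=\{i:a_i>x\}$ and $B_x=\{j:b_j>x\}$. Then $b_j-a_i=\int(1_{B_x}(j)-1_{A_x}(i))\,dx$, and the integrand does not change sign. So the derivative of the norm at $\mathbf Z$ in the direction $\mathbf Z'-\mathbf Z$ equals $\int D(A_x,B_x)\,dx$. By convexity it is at most $\|\mathbf Z'\|-\|\mathbf Z\|$. □

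COROLLARY. *Let the data be generic, with endproduct $\mathbf Z$ and an optimal adjustment $\hat{\mathbf Z}$.*

(i) *If $\nu\le4$ then $\mathbf Z$ is optimal. If $m$ and $n$ are even, the minimal norm is attained after finitely many sweeps.*

(ii) *If $k=\min(m,n)\ge3$ then $\|\mathbf Z\|\le\frac{k+2}{k-2}\|\hat{\mathbf Z}\|$.*

*Proof.* If $\nu\le4$, the integrand in (3.1) vanishes. If $\nu=0$, no line of $\mathbf Z$ has exactly one zero, so the forest of zeros has no edges. Each line then has equally many positive and negative entries. This remains true near $\mathbf Z$ and implies optimality.

For (ii), take $\mathbf Z'=\hat{\mathbf Z}$, $p=|A_x|/m$ and $q=|B_x|/n$. If $p+q\le1$, the number of cells with $1_{A_x}(i)\ne1_{B_x}(j)$ is
$$mn(p+q-2pq)\ge mn(p+q)/2\ge k\nu(x)/2.$$
Otherwise, on passing to complements, this number is at least $k(\nu-\nu(x))/2$. Its integral over $x$ is $\|\mathbf Z-\hat{\mathbf Z}\|$. Hence
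$$\|\mathbf Z\|-\|\hat{\mathbf Z}\|\le(2/k)(\|\mathbf Z\|+\|\hat{\mathbf Z}\|).\qquad\square$$

*Remark.* Genericity cannot be omitted in (ii). Kemperman's EMMP (8.5), with four blocks of nearly equal size, has a norm which is asymptotically at least three times the minimum.

**4. Almost Safe Pairs.**

*Definition.* The pair $(m,n)$ is *almost safe* if the endproduct of the polish is optimal for Lebesgue almost all $m\times n$ tables of data.

THEOREM 2. *In order that $(m,n)$ be almost safe, it is necessary and sufficient that $\nu\le4$; equivalently, that $m$ and $n$ be both even or that one of them equal 2 or 4. For every other pair, the endproduct is non-optimal on a non-empty open set of data.*

*Proof.* Sufficiency is contained in the Corollary. Up to transposition, the remaining pairs have $n\ge3$ odd, and either $m\ge3$ odd or $m\ge6$ even. For each of them we construct a non-optimal EMMP with entries $0,\pm1$ whose zeros form a forest. For $(3,3)$ and $(6,3)$ take
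$$\begin{pmatrix}+&-&0\\0&+&0\\0&0&-\end{pmatrix},\qquad
\begin{pmatrix}0&0&0&+&+&-\\-&-&+&0&0&0\\+&+&-&-&-&+\end{pmatrix}^{T}.$$
Suppose $w$ were a sign array with zero line sums. In the first table one finds successively $w_{13}=0$, $w_{23}=1$ and $w_{21}=-2$, which is impossible. In the second, the six rows force $w=0$ on all zero cells, and then the first column has sum 1.

To increase a dimension by 2, append two parallel lines $x$ and $-x$. Here $x$ has sum zero and entries $\pm1$, except for a zero in the first place if its length is odd. The new table is an EMMP whose zeros form a forest. A sign array with zero line sums would equal $x$ and $-x$ on the new lines, and so would restrict to one for the old table. Thus the new table is non-optimal.

Let $\mathbf Z$ be one of these tables or its transpose, and let the data be within $\epsilon$ of $\mathbf Z$. Since the zeros of $\mathbf Z$ form a forest, an adjustment of size $O(\epsilon)$ restores all of them. For small $\epsilon$ the resulting table has the sign pattern of $\mathbf Z$, so its lines containing a zero have mid-median 0.

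The other lines have even length and are therefore parallel. Each can be given mid-median 0 by a shift $O(\epsilon)$, which changes no sign. Taking $\alpha=0$ and $\beta=0$ in (2.1), we conclude that $\Psi$ has a fixed point within $O(\epsilon)$ of $v^{(0)}=0$.

Since $\Psi$ does not increase distances, the endproduct lies within $O(\epsilon)$ of $\mathbf Z$. It is non-optimal for small $\epsilon$, because the non-optimal tables form an open set. □

**5. Random Tables.** In Sections 5 to 7, $\alpha$ and $\beta$ are the true effects, and we assume the following.

CONDITION (F). The $e_{ij}$ are independent, with a common distribution function $F$ and an absolutely continuous density $f$. Further, $F(0)=1/2$, $f(0)>0$ and $\int f'^2/f<\infty$.

Then $f$ is bounded and uniformly continuous, and the data are almost surely generic. No moments are required.

We let $m\to\infty$. In Sections 5 and 6, $n$ is either constant or tends to infinity; statements in probability for general $n$ follow by passing to subsequences. The letters $c$ and $C$ denote positive constants, not always the same. They may depend on $f$, on the number $\gamma$ below, and on $n$ if $n$ is constant. *With high probability* means with probability tending to 1.

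THEOREM 3. *Assume* (F), *let $n\le m$, fix $0<\gamma<1/2$ and put*
$$\Delta=\chi(n)/n+m^{\gamma-1}.$$
*There is a constant $C$ such that, with high probability, the following hold.*

(i) *For every starting vector $v^{(0)}$, every $t\ge C(\operatorname{osc}v^{(0)}+\log m)$ and every optimal $\hat v$,*
$$\operatorname{osc}(v^{(t)}-\hat v)\le C\Delta.$$
*Hence $\mathbf Z(v^{(t)})$, and also the endproduct, differs from the optimal table $\mathbf Z(\hat v)$ by at most $C\Delta$ in each cell.*

(ii) *For every starting vector, the norm of the endproduct exceeds the minimum by at most*
$$Cm^\gamma\big(\chi(n)\,m/n+\chi(m)\,n/m\big).$$

(iii) *If $E\exp(a|e_{11}|)<\infty$ for some $a>0$, then $t\ge C\log m$ suffices in* (i), *whatever the starting vector.*

The proof is given in Section 6. We first need a rough consistency result, which will serve again in Section 7. Put
$$\sigma_{ij}=\operatorname{sgn}(e_{ij}-\operatorname{Med}e_i).$$
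The rows of $\sigma$ are independent and exchangeable in $j$, and almost surely each has sum zero.

LEMMA 2. *Let $u,v$ be random vectors and let $w$ be a sign array of $(e_{ij}-u_i+v_j)$.*

(a) *Suppose that $v_1=v_2$, and that $w$ has sum zero in each row and in each column $j\ge3$. Then $\sum_i|w_{ij}-\sigma_{ij}|=o_P(m)$ for $j=1,2$. Here $n>m$ is allowed.*

(b) *Suppose that $n\le m$, and that $n$ is even if it is constant. Suppose that all row sums of $w$ equal $-\chi(n)$, and that all column sums are at most $2+\chi(n)m/n$ in absolute value. Then $\operatorname{osc}v=o_P(1)$.*

*Proof.* Fix $\delta>0$. First let $n$ be constant, so that the row sums vanish. If $\operatorname{osc}v>n\delta$, there is a non-empty proper set $B$ of columns with $v_j-v_k>\delta$ for $j\in B$ and $k\notin B$. In case (a), $B$ does not separate columns 1 and 2. So in both cases
$$\sum_i\sum_{j\in B}w_{ij}=O(1).\tag{5.1}$$

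In row $i$, the numbers $v_j-u_i+\operatorname{Med}e_i$ are either positive throughout $B$ or negative throughout $B^c$. Accordingly $w_{ij}\ge\sigma_{ij}$ on $B$, or $w_{ij}\le\sigma_{ij}$ on $B^c$. Either way $\sum_{j\in B}(w_{ij}-\sigma_{ij})\ge0$.

With a fixed positive probability, $\operatorname{osc}e_i<\delta$ and the smallest $|B|$ entries of $e_i$ are those in $B$. Then $\sum_B\sigma_{ij}\le-1$ and $\sum_Bw_{ij}\ge0$. Since $E\sigma_{ij}=0$, the law of large numbers contradicts (5.1), with high probability, for all the finitely many $B$.

Thus $\operatorname{osc}v=o_P(1)$. This also gives (a), because $w_i=\sigma_i$ in every row where the entries of $e_i$ are more than $\operatorname{osc}v$ apart.

Now let $n\to\infty$. Add a common constant to $u$ and $v$ so that $\operatorname{Med}v=0$. Put $A=\{i:u_i>0\}$ and $B=\{j:v_j>0\}$, so that $|B^c|\ge n/2$. The hypotheses on the line sums give
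$$\sum_{A\times B^c}w_{ij}-\sum_{A^c\times B}w_{ij}=o(mn).\tag{5.2}$$
On $A^c\times B$ one has $w_{ij}\ge\operatorname{sgn}e_{ij}$. On $A\times B^c$ one has $w_{ij}\le\operatorname{sgn}e_{ij}$, and the difference is 2 when $u_i>\delta$ and $0<e_{ij}<\delta$.

By Hoeffding's inequality, the number of errors lying in a fixed interval is within $o_P(mn)$ of its mean on all $2^{m+n}$ product sets simultaneously. Hence (5.2) implies $\#\{i:u_i>\delta\}=o_P(m)$. By symmetry, $|u_i|\le\delta$ for all but $o_P(m)$ rows.

If $v_j>2\delta$, then $w_{ij}=1$ whenever $|u_i|\le\delta$ and $e_{ij}>-\delta$. The $j$-th column sum is then at least $m(1-2F(-\delta))-o_P(m)$. When $n\le m$ this is uniform in $j$, again by Hoeffding's inequality. The case $v_j<-2\delta$ is similar, and (b) follows.

In case (a) the first two column sums add up to zero, so the same argument gives $v_1=v_2=o_P(1)$. Thus, for $j=1,2$, both $w_{ij}$ and $\sigma_{ij}$ equal $\operatorname{sgn}e_{ij}$ in all but $o_P(m)$ rows. □

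**6. A Reference Table.** The accuracy $\Delta$ may be far smaller than the sampling error, so it is not enough to compare the polish with the true effects. We compare it with a table which depends on the data but is characterized by its signs alone. Given those signs and the fitted effects, its non-zero residuals are independent.

Until the proof of Theorem 3 itself, we assume that $3\le m$, that $n\le m$, and that $n$ is even if it is constant.

Write $1,\dots,n$ cyclically and cut off $m$ consecutive blocks of length $h$. Let $m_j$ be the number of blocks containing $j$. Then $|m_j-mh/n|<1$ and $0<m_j<m$. A *pattern* is a sequence $S=(S_1,\dots,S_m)$ of sets of $h$ columns, with each $j$ belonging to exactly $m_j$ of them.

An *$S$-tree* is a spanning tree on the lines, rooted at column 1, with two properties. The parent of a row $i$ is a column outside $S_i$. The parent of a column $j\ne1$ is a row $i$ with $j\in S_i$.

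LEMMA 3. *Almost surely there is exactly one quadruple $(S,T,u^*,v^*)$, with $S$ a pattern, $T$ an $S$-tree and $v_1^*=0$, such that $r_{ij}=e_{ij}-u_i^*+v_j^*$ satisfies*
$$r_{ij}\ge0\ \ (j\in S_i),\qquad r_{ij}\le0\ \ (j\notin S_i)\tag{6.1}$$
*and vanishes on $T$. Given the quadruple, the $e_{ij}$ outside $T$ are independent, each having the density $f$ conditioned on* (6.1). *Given $(S,u^*,v^*)$, the probability of an $S$-tree $T$ is proportional to*
$$\prod_{(i,j)\in T}f(u_i^*-v_j^*)\prod_{(i,j)\notin T}p_{ij}.\tag{6.2}$$
*Here $p_{ij}=1-F(u_i^*-v_j^*)$ if $j\in S_i$, and $p_{ij}=F(u_i^*-v_j^*)$ otherwise.*

*Proof.* Let the data be generic. Choose a pattern maximizing $\sum_i\sum_{j\in S_i}e_{ij}$. This is a capacitated transportation problem with integral vertices, so duality supplies vectors $(u,v)$ satisfying (6.1).

The polyhedron of such vectors with $v_1=0$ is bounded. Indeed, a recession direction $(a,b)$ has $b_j\ge a_i\ge b_k$ for $j\in S_i$ and $k\notin S_i$. If $b$ were not constant, then either the columns maximizing $b$ would lie in every $S_i$, or the other columns would lie in none. Both are excluded by $0<m_j<m$. So $b=0$ and $a=0$.

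Let $(u^*,v^*)$ minimize $\sum u_i+\sum v_j$ on this polyhedron. Consider the lines which cannot be reached from column 1 by permitted parent-to-child steps along zero cells. Their parameters could all be lowered slightly without violating (6.1). So there are no such lines, and an $S$-tree of zero cells exists.

For uniqueness, note that (6.1) makes $S$ a maximizing pattern. Any other maximizing pattern contains all cells with $r_{ij}>0$ and none with $r_{ij}<0$. The difference of the two is supported on a forest and has zero line sums, so it vanishes. Next, induction along $T$ shows that $(u^*,v^*)$ is the least element of the polyhedron. Finally, $T$ is the set of zero cells.

Fix $S$ and $T$. The map from $(e_{ij})_{(i,j)\in T}$ to $(u^*,v^*)$ is linear with determinant $\pm1$. By uniqueness, the event that this $S$ and $T$ occur is just (6.1) for the cells outside $T$. The distributional assertions follow. □

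The array equal to $1$ for $j\in S_i$ and to $-1$ otherwise satisfies the hypotheses of Lemma 2(b). Hence $\max_j|v_j^*|=o_P(1)$.

Fix $0<\delta<1$ such that $f\ge c$ and $1/4\le F\le3/4$ on $[-4\delta,4\delta]$. Call row $i$ *good* if $|u_i^*|\le\delta$, and *bad* otherwise. The following hold with high probability.

(A) $\max_j|v_j^*|\le\delta/2$.

(B) If $n\to\infty$, there are at most $m/n$ bad rows. If $n>\log^2m$, there are none.

(C) For all $j\ne k$, at least $cm$ good rows have $j\notin S_i$ and $k\in S_i$. If $n\to\infty$, at least $cm$ good rows have $r_{ij}<0<r_{ik}$.

Indeed, $u_i^*$ is the low median of $e_i+v^*$. Under (A), a bad row has the low median of $e_i$ outside $[-\delta/2,\delta/2]$. This has probability at most $2e^{-cn}$, and (B) follows from Markov's inequality.

For (C) with $n\to\infty$, count the rows with $e_{ij}<-2\delta$ and $e_{ik}>2\delta$, and apply Hoeffding's inequality to each of the at most $m^2$ pairs. For constant $n$, count the rows whose errors lie in $[-\delta/2,\delta/2]$, are at least $\delta/(2n)$ apart, and have $e_{ij}$ smallest and $e_{ik}$ largest.

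Let $T'$ be the tree $T$ with all rows that are leaves removed. It contains every column and at most $n-1$ rows. Lemma 3 yields two further facts, valid under (A).

(D) Given the quadruple, the variables $|r_{ij}|$ outside $T$ are independent. In a good row their densities are at most $C$ everywhere, and at least $c$ on $(0,\delta)$. Also $\Pr(|r_{ij}|>2\eta)\ge e^{-C\eta}$ for $\eta\le\delta$.

(E) Given $(S,T',u^*,v^*)$, the leaf rows are independent. A good leaf row takes each column outside $S_i$ as its parent with probability between $c/n$ and $C/n$. Its other residuals then behave as in (D).

In each conditional calculation below, we use only those parts of (A) to (C) which the conditioning determines.

Let $z^*_{ij}=r_{ij}-\operatorname{Med}r_i$ be the entries of $\mathbf Z(v^*)$. For odd $n$, $\operatorname{Med}r_i=0$. For even $n$, $\operatorname{Med}r_i=\frac12\min_{k\in S_i}r_{ik}$. Thus $z^*$ also satisfies (6.1), and $|z^*_{ij}|\ge|r_{ij}|/2$.

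LEMMA 4. *There is a constant $C_1$ such that, with high probability,*
$$\#\{i:|z_{ij}^*|\le\eta\}\le C_1m\eta\qquad\text{for all }j\text{ and all }\eta\ge\Delta.$$

*Proof.* It suffices to treat the $O(\log m)$ values $\eta=2^l\Delta\le2$. By Chernoff's bound, a sum of at most $m$ independent indicators, each of mean $O(\eta)$, exceeds $Cm\eta$ with probability at most $e^{-m\eta}\le\exp(-m^\gamma)$.

First suppose that $n$ is even and $n\le\log^2m$. For fixed $v$, the $(i,j)$ entry of $\mathbf Z(v)$ is in absolute value at least half the distance from $e_{ij}+v_j$ to the median of the other entries of $e_i+v$. So it lies in $[-2\eta,2\eta]$ with probability $O(\eta)$. Apply Chernoff's bound at each point of a grid of mesh $1/m$ in $[-1,1]^n$. The grid has $\exp(O(\log^3m))$ points, and approximating $v^*$ by one of them gives the assertion.

In the other cases there are at most $m\Delta$ bad rows, by (B). Apart from the parent of column $j$, the good rows to be counted are of three kinds.

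First, there are the rows with $(i,j)\notin T$. These must have $|r_{ij}|\le2\eta$, so (D) and Chernoff's bound apply.

Second, there are the leaf rows with parent $j$. By (E), a good leaf row has this parent with probability at most $C/n$. For odd $n$ this is $O(\eta)$. For even $n$, the inequality $|z_{ij}^*|\le\eta$ also requires $r_{ik}\le2\eta$ for some $k\in S_i$, which has probability $O(n\eta)$. Again Chernoff's bound applies.

Third, there are the children of $j$ in $T'$. Condition on $(S,u^*,v^*)$ and on the set of rows in $T'$. Let $d=\lceil\log^2m\rceil$, and fix a set $I$ of $d$ good rows of $T'$. Consider the trees in which all rows of $I$ are children of $j$ and together have at most $n/4$ columns as descendants.

In such a tree, each $i\in I$ may be reattached to any column which is neither in $S_i$ nor among those descendants. There are at least $n/4$ choices for each $i$. Every combination of choices gives an $S$-tree with the same leaf rows, and multiplies (6.2) by at least $c^d$. The original tree can be recovered from the new one. Hence the trees considered have total probability at most $(C/n)^d$.

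If $j$ has $4d$ good children in $T'$, then some $d$ of them form such a set $I$, since their sets of descendants are disjoint. The probability that this happens for some $j$ is at most
$$n\binom nd(C/n)^d\le nC^d/d!\to0.$$
Since $4d+1=o(m\Delta)$, the lemma follows. □

The next lemma says that lowering half of the columns has an appreciable effect on nearly every column. Put $\rho=m^{\gamma/2}$ and $\Gamma=\{\delta2^{-l}:l=0,1,\dots\}$.

LEMMA 5. *There are constants $\theta,c_1>0$ and $K\ge1$ such that the following holds with high probability. Let $y=z^*$ or $y=-z^*$, and let $\eta\in\Gamma$ with $\eta\ge K\Delta$. Let $B\ne\emptyset$ and $L$ be sets of columns with $|L|\ge n/2$ and $n-|L|\le\rho|B|$. Then at least $c_1m|B|\eta$ cells $(i,j)$ with $j\in B$ satisfy*
$$y_{ij}\le0,\qquad y_{ij}-\operatorname{Med}(y_i-\eta1_L)\ge\theta\eta.\tag{6.3}$$

*Proof.* There are at most $\exp(3\rho s\log m)$ pairs $(B,L)$ with $|B|=s$, and $O(\log m)$ values of $\eta$. Moreover $m\eta\ge\rho^2$. It therefore suffices to show that, for each fixed choice, the conditional probability of failure under (A) and (C) is at most $\exp(-cms\eta)$. If $n$ is constant we take $K>n$, so that only Case 2 occurs.

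*Case 1: $n\eta\ge K$.* Condition on the quadruple. Put $x=\pm r$, with the sign used for $y$. Each row $x_i$ differs from $y_i$ by a constant and has at most $h$ positive entries. Also $x_{ij}<0$ implies $y_{ij}\le0$.

The table $x$ has fewer than $2m$ zeros. So (C) remains valid, with a smaller $c$, after discarding the rows with more than a suitable constant number of zeros. For a remaining good row put
$$s_i=\#\{j\in B:x_{ij}<0\},\qquad l_i=\#\{k\in L:x_{ik}>0\}.$$
Summing (C) over pairs gives $\sum s_il_i\ge cmsn$. Hence there is a set $I$ of these rows, each with $l_i\ge cn$, such that $\sum_{i\in I}s_i\ge cms$.

For $i\in I$ and $\theta<1/4$, define
$$\begin{aligned}P&=\#\{j\in B:-\theta\eta\le x_{ij}<0\},\\ Q&=\#\{k\in L:0<x_{ik}\le\eta/2\},\\ R&=\#\{j:-2\theta\eta\le x_{ij}\le0\}.\end{aligned}$$
At most $h-Q+R$ entries of $x_i-\eta1_L$ are $\ge-2\theta\eta$. If $Q>R$, the mid-median of this row is therefore below $-2\theta\eta$, and the cells counted by $P$ satisfy (6.3). Put $X_i=P$ if $Q>R$, and $X_i=0$ otherwise.

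By (D), $Q$ dominates a binomial variable with mean $cn\eta$, while $R$ is dominated by a constant plus a binomial variable with mean $C\theta n\eta$. Choosing $\theta$ small and then $K$ large, we obtain
$$\Pr(Q\le R+1)\le e^{-cn\eta}\le1/2.$$
Also, $P$ dominates a binomial variable with $s_i$ trials and success probability $c\eta$. Since $s_i\le n$, it follows that
$$Ee^{-X_i}\le Ee^{-P}+e^{-cn\eta}\le2e^{-cs_i\eta}.\tag{6.4}$$

Next, condition on the position of the first cell counted by $P$. This does not affect $Q$, and it increases $R$ stochastically by at most 1. Hence
$$\Pr(X_i\ge1)\ge\tfrac12\Pr(P\ge1)\ge c\min(1,s_i\eta).\tag{6.5}$$
Use (6.4) when $s_i\eta$ exceeds a large constant, and (6.5) otherwise. In both cases $Ee^{-X_i}\le e^{-cs_i\eta}$. The rows are independent, so $E\exp(-\sum_IX_i)\le e^{-cms\eta}$. Markov's inequality gives the required bound when $c_1$ is small.

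*Case 2: $n\eta<K$.* Since $\eta\ge K\Delta$, the number $n$ is even and $n<m^{1-\gamma}$. Thus $T'$ has $o(m)$ rows, and the first part of (C) holds with leaf rows only. Condition as in (E).

Let $i$ be a good leaf row. The set $S_i$ determines which columns form the lower half of $y_i$ and which form the upper half. Take $j$ in the lower half and $k$ in the upper half. Let $E_{ijk}$ be the event that

- one of $j,k$ is the parent of $i$;
- the residual $r$ in the other has absolute value below $\eta/2$;
- all other entries of $r_i$ exceed $2\eta$ in absolute value.

For fixed $i$ these events are disjoint. By (D) and (E), each has probability at least $(c/n)(c\eta)e^{-CK}$, that is, at least $c\eta/n$.

On $E_{ijk}$ one has $-\eta/4\le y_{ij}=-y_{ik}\le0$. After $\eta1_L$ is subtracted, the other $h-1$ entries of the lower half still lie below the entries in columns $j$ and $k$. So the new mid-median is at most the average of these two entries. If $j\in L$ or $k\in L$, that average is at most $-\eta/2$, and (6.3) holds for any $\theta\le1/4$.

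For each $j\in B$ there are at least $n/2$ such columns $k\ne j$, and for each pair there are at least $cm$ suitable rows. The number of cells satisfying (6.3) thus dominates a sum of independent indicators, one for each row, with total mean at least $cms\eta$. Chernoff's bound completes the proof. □

*Proof of Theorem 3.* Call a sequence $v^{(t)}$ a *run* if
$$\Psi^-(v^{(t)})\le v^{(t+1)}\le\Psi^+(v^{(t)})\quad\text{for all }t.$$
The polish is a run. By (2.2), so is the constant sequence $\hat v$.

Suppose more than half of the rows satisfy $\max_j|e_{ij}|\le H$. Then $|v_j^{(t+1)}-\operatorname{Med}v^{(t)}|\le2H$ for all $j$, so every run has $\operatorname{osc}v^{(t)}\le4H$ for $t\ge1$. For constant $n$, the supposition holds with high probability for a constant $H$. This proves (i) when $n$ is constant and odd, since then $\Delta\ge1/n$. Under the moment condition it holds with $H=C\log n$, so that (iii) follows from (i).

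For the remaining cases of (i), assume the conclusions of Lemmas 4 and 5. Choose a power $\lambda$ of $1/2$ with $\lambda\le\theta$ and $(1+C_1)\lambda<c_1$. Let $\eta_0$ be the least element of $\Gamma$ with $\lambda\eta_0\ge K\Delta$. Then $\eta_0\le C\Delta\to0$.

Let $\eta\in\Gamma$ with $\eta\ge\eta_0$, and let $|L|\ge n/2$. Put
$$N_j=\#\{i:z_{ij}^*-\operatorname{Med}(z_i^*-\eta1_L)\ge\lambda\eta\},\qquad L'=\{j:N_j>m/2\}.$$
Since $\operatorname{Med}(z_i^*-\eta1_L)\le0$, every row with $z_{ij}^*\ge\lambda\eta$ is counted in $N_j$. Both $m_j$ and $m-m_j$ are at least $m/2-m\Delta$. By Lemma 4, there are therefore at least $m/2-(1+C_1)\lambda m\eta$ such rows.

The cells satisfying (6.3) are counted in addition. By Lemma 5, $\sum_{j\in B}N_j>|B|m/2$ for every non-empty $B$ with $n-|L|\le\rho|B|$. The complement of $L'$ cannot be such a set, and so
$$n-|L'|\le(n-|L|)/\rho.\tag{6.6}$$

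Now $\Psi^+(v^*-\eta1_L)_j-v_j^*$ is the high median over $i$ of $\operatorname{Med}(z_i^*-\eta1_L)-z_{ij}^*$. It is at most $-\lambda\eta$ for $j\in L'$. Taking $\eta=\eta_0$ and $L$ the set of all columns gives $\Psi^+(v^*)\le v^*+\eta_0$. By monotonicity we obtain, in general,
$$\Psi^+(v^*-\eta1_L)\le v^*+\eta_0-\lambda\eta1_{L'}.\tag{6.7}$$
The choice $y=-z^*$ gives the mirror images of these inequalities for $\Psi^-$.

For a run put $b^{(t)}=v^{(t)}-v^*$ and $d_t=\operatorname{osc}b^{(t)}$. In one step, $\max b^{(t)}$ rises by at most $\eta_0$ and $\min b^{(t)}$ falls by at most $\eta_0$.

Suppose $d_t>0$. At least half of the coordinates of $b^{(t)}$ lie on one side of the midpoint of their range. By symmetry, we may assume that they lie at or below it, and we let $L$ be the set of these coordinates. Let $\eta$ be the largest element of $\Gamma$ not exceeding $d_t/2$. Then
$$\eta\ge\min(\delta,d_t/4),\qquad b^{(t)}\le\max b^{(t)}-\eta1_L.$$

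Put $J=\lceil2/\gamma\rceil$. If $\lambda^J\eta\ge\eta_0$, we may apply (6.7) $J$ times in succession. Since $\rho^J\ge n$, (6.6) shows that the last set $L'$ contains every column. Thus
$$\max b^{(t+J)}\le\max b^{(t)}+J\eta_0-\lambda^J\eta.$$
Consequently
$$d_{t+J}\le d_t-\lambda^J\min(\delta,d_t/4)+(2J+1)\eta_0.\tag{6.8}$$
If $\lambda^J\eta<\eta_0$, then (6.8) follows at once from $d_{t+1}\le d_t+2\eta_0$.

For large $m$, (6.8) shows that $d_t$ decreases in $J$ steps by a fixed amount while $d_t\ge4\delta$, and by a fixed factor while $C\Delta\le d_t<4\delta$. Together with $d_{t+1}\le d_t+2\eta_0$, this gives $d_t\le C\Delta$ for all $t\ge C(d_0+\log m)$. Apply this to the polish and to the constant run $\hat v$. Since $\operatorname{osc}v^*\le1$, assertion (i) follows.

Finally, the endproduct is turned into $\mathbf Z(\hat v)$ by an adjustment whose parameters $a_i,b_j$ all lie in one interval of length $C\Delta$. By Theorem 1, its norm exceeds the minimum by at most $C\nu\Delta$. For odd $n$ we have $\nu\Delta\le4m^{1+\gamma}/n$. For even $n$ we have $\nu\Delta=\chi(m)nm^{\gamma-1}$. This proves (ii). □

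**7. The Limit Distribution.** Let $M'$ and $M''$ be the low and high medians of $n-1$ independent errors. Put
$$\kappa_n=\frac n{n-1}E[f(M')+f(M'')],\qquad\tau_n^2=\frac{4h}{(n-1)\kappa_n^2}.$$
Then $\kappa_n>0$, and $\kappa_n\to2f(0)$ as $n\to\infty$.

THEOREM 4. *Assume* (F), *and let $m\to\infty$ with $n=n(m)\ge2$ arbitrary. Uniformly over all $L_1$-fits,*
$$\sqrt m\,\big[(\hat\beta_1-\hat\beta_2)-(\beta_1-\beta_2)\big]=\frac1{\kappa_n\sqrt m}\sum_{i=1}^m(\sigma_{i1}-\sigma_{i2})+o_P(1).\tag{7.1}$$
*In particular, the left side divided by $\tau_n$ is asymptotically standard normal.*

*Suppose also that $\chi(n)m/n^2\to0$. Then* (7.1) *holds for the endproduct of the polish, uniformly in $\alpha$ and $\beta$. It holds after $t$ sweeps provided*
$$t/(\operatorname{osc}\alpha+\operatorname{osc}\beta+\log mn)\to\infty.$$
*The polish may begin with either the rows or the columns.*

*Remark.* If $n\to\infty$ then $\tau_n^2\to1/(2f(0)^2)$. This is the asymptotic variance of the difference of two column medians when the row effects are known. The corresponding theorem for row effects follows by transposition.

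The proof uses the dual variables of a constrained fit, which are regression rank scores in the sense of Gutenbrunner and Jurečková (1992). It passes from a test to an estimate in the manner of Hodges and Lehmann (1963). The $\sigma_{ij}$ are essentially the median scores of Brown and Mood (1951).

*Proof.* By passing to subsequences, we may assume that $n$ is constant or tends to infinity. The left side of (7.1) equals $\sqrt m(v_2-v_1)$.

Minimize the norm of $(e_{ij}-u_i+v_j)$ subject to $v_1=v_2$. By the criterion quoted in Section 2, a minimizer has a sign array $w$ as in Lemma 2(a). The sum $\sum w_{ij}e_{ij}$ equals the constrained minimum, so $w$ is a sign array of every constrained minimizer.

Almost surely $w$ is unique. For, two such arrays can differ only on the zero cells of a minimizer. Almost surely these cells form a forest, even after columns 1 and 2 are merged into one vertex. The difference has sum zero at each vertex of this forest, and hence vanishes.

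Put
$$W(e)=\sum_i(w_{i1}-w_{i2}),\qquad W_0(e)=\sum_i(\sigma_{i1}-\sigma_{i2}),$$
and let $g_i$ be the $i$-th term of $W-W_0$. Interchanging $e_{i1}$ and $e_{i2}$ preserves the law of $e$. By uniqueness, it changes the sign of $g_i$ and leaves the other terms unchanged. So the $g_i$ are orthogonal. They are also bounded, and Lemma 2(a) gives
$$E(W-W_0)^2=\sum_iEg_i^2=o(m).\tag{7.2}$$

For fixed real $x$, let $e^x$ be $e$ with $x/\sqrt m$ subtracted from its first column. As the Fisher information is finite, the law of $e^x$ is contiguous to that of $e$; see Hájek and Šidák (1967, Chapter VI). Hence (7.2) implies $W(e^x)=W_0(e^x)+o_P(\sqrt m)$.

The difference $W_0(e^x)-W_0(e)$ is a sum of $m$ independent bounded terms. Each is non-zero with probability $O(m^{-1/2})$, so the variance is $o(m)$. The signs in a row of $e^x$ add up to zero, and columns $2,\dots,n$ are exchangeable. Therefore
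$$EW_0(e^x)=\frac{mn}{n-1}E\big[1-F(M''+x/\sqrt m)-F(M'+x/\sqrt m)\big]=-\sqrt m\,(\kappa_nx+o(1)),$$
by the uniform continuity of $f$. With $\xi=W_0(e)/\sqrt m$, we have shown that
$$W(e^x)/\sqrt m=\xi-\kappa_nx+o_P(1).\tag{7.3}$$

For arbitrary $u$ and $v$, the norm of $(e_{ij}-u_i+v_j)$ is at least
$$\sum w_{ij}(e_{ij}-u_i+v_j)=\sum w_{ij}e_{ij}+\tfrac12W(e)(v_1-v_2).$$
The first term on the right is the constrained minimum. So every unconstrained $L_1$-fit satisfies $W(e)(v_2-v_1)\ge0$. Applied to $e^x$, this reads
$$W(e^x)\,\big(\sqrt m(v_2-v_1)-x\big)\ge0.$$
Since $\xi$ is bounded in probability, using (7.3) on finite grids of values $x$ proves (7.1). The terms $\sigma_{i1}-\sigma_{i2}$ are independent and bounded, with mean 0 and variance $4h/(n-1)$. Asymptotic normality follows.

It remains to treat the polish. Transpose the table if necessary, so that it has at least as many rows as columns. If the polish now begins with the rows, Theorem 3 applies directly. If it begins with the columns, the first step produces a starting vector of oscillation at most $\operatorname{osc}\alpha+\operatorname{osc}\beta+o_P(1)$, because the column medians of the errors tend to zero uniformly. Theorem 3 then applies to that vector.

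In the original notation, the polished table differs from an optimal one in each cell by $O_P(\chi(n)/n+m^{\gamma-1})$ if $n\le m$, and by $O_P(m^{\gamma-1})$ if $n>m$. Both bounds are $o_P(m^{-1/2})$. As $v_2-v_1$ can be read off from the first two residuals of any row, (7.1) carries over. □

**8. Many Rows of Odd Length.** When $n$ is odd and the column effects are small, a row polish leaves about $m/n$ zeros in each column. The random imbalance of signs in a column has order $\sqrt m$. One therefore expects the zeros to hold most columns in place once $m$ is much larger than $n^2$. The point to be proved is that the few columns which do move cannot release the others.

THEOREM 5. *Let $n$ be odd, and let the errors be i.i.d. with a density bounded by $f_*$. Suppose that $\operatorname{osc}\beta\le1/(4nf_*)$. If the polish begins with the rows, the expected proportion of columns which are ever shifted is at most $32n^2/m$.*

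*Proof.* We may assume $m\ge4n$, since otherwise the bound exceeds 1. Let $N_j$ be the number of rows $i$ in which column $j$ holds one of the $h$ smallest entries of $e_i+\beta$. This event requires $e_{ij}$ to be less than $\operatorname{osc}\beta$ plus the $h$-th smallest of the other errors in its row. Hence $N_j$ is binomial, with success probability at most
$$\frac hn+f_*\operatorname{osc}\beta\le\frac12-\frac1{4n}.\tag{8.1}$$

Let $\ell(y)$ be the sum of the $h$ smallest coordinates of $y$. For $p\ge0$ in $R^n$, consider
$$\Lambda(p)=\frac{m-1}2\sum_jp_j-\sum_i\ell(e_i+\beta+p).$$
Since $\ell(y)\le(h/n)\sum_jy_j$ and $(m-1)/2>mh/n$, this function attains its minimum at some $p$.

A small increase of $p_j$ cannot lower $\Lambda$. So column $j$ of $\mathbf Z(\beta+p)$ has at most $(m-1)/2$ negative entries. It follows that $\Psi(\beta+p)\le\beta+p$. By monotonicity,
$$v^{(t)}\le\beta+p\quad\text{for all }t.\tag{8.2}$$

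Let $B=\{j:p_j>0\}$. For small $\lambda>0$, the vector $p-\lambda1_B$ is positive on $B$ and zero elsewhere. Adding it to $e_i+\beta$ cannot increase the number of members of $B$ among the $h$ smallest entries. Therefore
$$0\le\Lambda(p-\lambda1_B)-\Lambda(p)\le\lambda\Big(\sum_{j\in B}N_j-|B|\frac{m-1}2\Big).$$
By (8.1) and $m\ge4n$, this gives $\sum_{j\in B}(N_j-EN_j)\ge|B|m/(8n)$. The Cauchy–Schwarz inequality now yields
$$E|B|\le(8n/m)^2\sum_j\operatorname{Var}N_j\le16n^3/m.$$

By (8.2), $v_j^{(t)}\le\beta_j$ for all $t$ and all $j\notin B$. The same argument applied to the negated data gives the reverse inequality outside a second such set. A column outside both sets is never shifted. □

COROLLARY. *Assume* (F), *let $n$ be odd, and let $m/n^2\to\infty$. Let the $\beta_j$ be alternately $0$ and $1/(4nf_*)$, where $f_*=\sup f$. With high probability, the polish begun with the rows gives $\hat\beta_1=\hat\beta_2$ at every stage. Its error in estimating $\beta_1-\beta_2$, multiplied by $\sqrt m$, tends to infinity in absolute value, and its endproduct is non-optimal with high probability.*

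*Proof.* Columns with equal $\beta_j$ are exchangeable, and each of the two classes has at least $n/3$ members. By Theorem 5, the probability that column 1 or column 2 is ever shifted is at most $96n^2/m$. If neither is shifted, the error has size $1/(4nf_*)$. By Theorem 4, every $L_1$-fit has error $O_P(m^{-1/2})$. □

*Comments.* When $n$ is odd and $m/n^2$ has a finite positive limit, Theorems 3 and 4 still give an error $O_P(m^{-1/2})$ for the endproduct. We have not determined its limit law. Nor have we proved a lower bound matching Theorem 3(ii) for square tables of odd order.

## REFERENCES

AMIR, G., NAZAROV, F. and PERES, Y. (2025). Convergence rate of $\ell^p$-energy minimization on graphs: sharp polynomial bounds and a phase transition at $p=3$, arXiv:2508.19411.

BROWN, G. W. and MOOD, A. M. (1951). On median tests for linear hypotheses, *Proc. Second Berkeley Symp. Math. Statist. Probab.* 159–166.

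CHIANG, H. D., GALVAO, A. F., WEI, C.-M. and WU, W. B. (2026). Two-way fixed-effects panel quantile regression, arXiv:2611.35144.

FINK, A. M. (1988). How to polish off median polish, *SIAM J. Sci. Statist. Comput. 9* 932–940.

GIORGI, F. M., BOLGER, A. M., LOHSE, M. and USADEL, B. (2010). Algorithm-driven artifacts in median polish summarization of microarray data, *BMC Bioinformatics 11* 553.

GUTENBRUNNER, C. and JUREČKOVÁ, J. (1992). Regression rank scores and regression quantiles, *Ann. Statist. 20* 305–330.

HÁJEK, J. and ŠIDÁK, Z. (1967). *Theory of Rank Tests,* Academic Press, New York.

HODGES, Jr., J. L. and LEHMANN, E. L. (1963). Estimates of location based on rank tests, *Ann. Math. Statist. 34* 598–611.

KEMPERMAN, J. H. B. (1984). Least absolute value and median polish, pp. 84–103 in *Inequalities in Statistics and Probability,* IMS Lecture Notes–Monograph Series, vol. 5.

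LIGHT, W. A. and HOLLAND, S. M. (1984). The $L_1$-version of the Diliberto–Straus algorithm in $C(T\times S)$, *Proc. Edinburgh Math. Soc. 27* 31–45.

MACDONALD, J. W. (n.d.). RMA/median polish question, Bioconductor support site, support.bioconductor.org/p/2489.

SIEGEL, A. F. (1983). Low median and least absolute residual analysis of two-way tables, *J. Amer. Statist. Assoc. 78* 371–374.

TUKEY, J. W. (1977). *Exploratory Data Analysis,* Addison-Wesley, Reading, MA.
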